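# Continuous Information Orders with Monotone Entropy Exist for All Finite Classical Systems, but Only Up to Three Quantum Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

An information order is a partial order on the states of a finite system that is invariant under its symmetries, obeys the mixing law, orders the uniform states of subspaces by reverse inclusion, and has the pure states as maximal elements. We determine when such an order can be continuous, in the sense of domain theory, while entropy decreases along it. For the states of a block diagonal matrix algebra on $\mathbb C^n$, this is possible if and only if the algebra is commutative or $n\le 3$. In those cases we construct a domain on which the von Neumann entropy and all Rényi entropies of order $0<\alpha<\infty$ are measurements. In the other cases no continuous information order makes even one of them monotone. The obstruction is a maximum principle for open transitive relations that obey the mixing law.

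## Introduction

There are two ways to say that one state of a system is more informative than another. We can compare the states directly with a partial order, or we can compare their entropies. Domain theory has a place for both: an order with a good notion of approximation is a *domain*, and a number that is compatible with the order is a *measurement*. Do the states of a physical system form a domain that has entropy as a measurement?

Coecke and Martin [3] came close to this with the Bayesian order on probability distributions and the spectral order on density operators. These orders obey the mixing law, contain the subspace lattices of Birkhoff and von Neumann, and have entropy as a measurement. For $n\ge3$ they are not continuous, which led their authors to work with a weaker notion of domain [4].

Martin [5] then found a continuous order on distributions with Shannon entropy as a measurement, in which only the largest coordinates may increase. It does not obey the mixing law. Another continuous order on distributions with monotone entropy is announced in [6]; we have not compared it with ours in detail.

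Van de Wetering [1] turned the properties of the Bayesian order into the axioms of an *information order*. He showed that the maximum eigenvalue order
$$\rho\sqsubseteq^+\pi\iff \pi/\pi^+\le\rho/\rho^+,$$
where $\rho^+$ is the largest eigenvalue of $\rho$, satisfies the axioms and is a domain. Entropy, however, can increase along it [2, Section 4].

Each of the orders in [1, 3, 5] thus gives up one property. We decide when this is unavoidable. Let
$$\mathcal A=M_{n_1}\oplus\dots\oplus M_{n_r}\subseteq M_n,\qquad n=n_1+\dots+n_r,$$
and let $DO(\mathcal A)$ be the set of density operators in $\mathcal A$. The diagonal matrices give the simplex $\Delta^n$, and $\mathcal A=M_n$ gives the quantum state space $DO(n)$. An *entropy* will be a strictly concave, unitarily invariant function with the regularity stated in Definition 1.2.

**Main Theorem.** *The following are equivalent.*

1. *$\mathcal A$ is commutative or $n\le3$.*
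2. *Some information order on $DO(\mathcal A)$ is closed, is a domain, and has every entropy as a measurement.*
3. *Some information order on $DO(\mathcal A)$ is continuous and makes some entropy monotone.*

Statement 3 does not ask for the order to be closed, directed complete, or compatible with tensor products. It already fails for $M_2\oplus\mathbb C\oplus\mathbb C$, a four-level system with coherence between only two of its levels.

Section 1 contains the definitions. Sections 2 and 3 construct the orders, which proves $1\Rightarrow2$. The implication $2\Rightarrow3$ is trivial. Section 4 proves the maximum principle, and Section 5 derives $3\Rightarrow1$ from it. Section 2 also answers the first open question in the conclusion of [1]: for $n\ge3$ there is no least restrictive information order on $\Delta^n$ with Shannon entropy as a measurement.

## 1 Orderings

### 1.1 Definitions

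In a poset we write $x\ll y$ if every directed set with a supremum above $y$ contains an element above $x$. The poset is *continuous* if each set $\mathrm{Approx}(y)=\{x\,;\,x\ll y\}$ is directed with supremum $y$. It is a *domain* if in addition every directed set has a supremum [7]. A relation on states is *closed* if its graph is closed.

For a nonzero projection $P$ we put $\bot_P=P/\operatorname{Tr}P$, and $\bot=\bot_I$.

**Definition 1.1.** A partial order $\sqsubseteq$ on $DO(\mathcal A)$ is an *information order* if the following hold.

- **(I1)** It is invariant under conjugation by every unitary $U$ with $U\mathcal AU^\dagger=\mathcal A$.
- **(I2)** It allows mixing: $\rho\sqsubseteq\pi$ implies $\rho\sqsubseteq(1-t)\rho+t\pi\sqsubseteq\pi$ for $0\le t\le1$.
- **(I3)** $\bot_P\sqsubseteq\bot_Q$ for all projections $0\ne Q\le P$ in $\mathcal A$.
- **(I4)** The pure states are maximal.

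On $\Delta^n$ this is equivalent to the definition in [1, Section 2.1], by Lemma 1.3 below. On $DO(n)$ it follows from the definition of a quantum information order in [1, Section 3.4]. That definition also asks for compatibility with tensor products, and for $\ker\rho\subseteq\ker\pi$ whenever $\rho\sqsubseteq\pi$. We assume neither, although the orders we construct have the kernel property.

**Definition 1.2.** An *entropy* is a continuous, strictly concave, unitarily invariant function $f:DO(n)\to[0,\infty)$ that vanishes on pure states and is continuously differentiable on the invertible states.

It is *monotone* for $\sqsubseteq$ if $\rho\sqsubseteq\pi$ implies $f(\rho)\ge f(\pi)$. It is a *measurement* if this inequality is strict for $\rho\ne\pi$, and $f(\bigvee D)=\inf f(D)$ for every directed $D$ that has a supremum.

Examples are the von Neumann entropy and the functions $(\operatorname{Tr}\rho^\alpha-1)/(1-\alpha)$ for $\alpha>0$, $\alpha\ne1$. The Rényi entropies are continuous, strictly increasing functions of the latter, so our results apply to them too. The min-entropy $-\log\rho^+$ is not covered, and it is monotone for $\sqsubseteq^+$.

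We write $\rho\sqsubseteq_M\pi$ if the spectrum of $\pi$ majorizes that of $\rho$. Equivalently, $\rho$ is a mixture of unitary conjugates of $\pi$ [8].

### 1.2 Basic properties

We compare nonzero positive operators by comparing their normalisations. Mixing then says that $X\sqsubseteq Y$ implies $X+sY\sqsubseteq X+tY\sqsubseteq Y$ for $0\le s\le t$.

A *flag* is a sequence of projections $P_1<\dots<P_n=I$ in $\mathcal A$ with $P_k$ of rank $k$. Every positive element of $\mathcal A$ has the form $\sum_k a_kP_k$ for some flag and some *coefficients* $a_k\ge0$.

**Lemma 1.3.** *Let $\sqsubseteq$ satisfy (I2) and (I3), and let $(P_k)$ be a flag.*

1. *If $X_1\sqsubseteq\dots\sqsubseteq X_m$, then every nonzero nonnegative combination of the $X_i$ lies between $X_1$ and $X_m$. In particular, every such combination of $P_1,\dots,P_k$ lies above $P_k$ and below $P_1$.*
2. *If $a_k,a'_k>0$ and $a'_k/a_k$ is nonincreasing in $k$, then $\sum a_kP_k\sqsubseteq\sum a'_kP_k$.*

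*Proof.* Part 1 follows from mixing by induction on $m$. It gives
$$\sum_{k>j}a_kP_k\sqsubseteq P_{j+1}\sqsubseteq P_j\sqsubseteq\sum_{k\le j}a_kP_k .$$
By mixing, we therefore move up in the order when we multiply $a_1,\dots,a_j$ by a common factor that is at least $1$. Doing this for $j=1,\dots,n-1$ proves part 2. ∎

The next lemma is how we will detect an increase of entropy.

**Lemma 1.4.** *Let $\rho=\alpha E+\beta(I-E)$ be a state, where $E\neq0,I$ is a projection and $0<\alpha<\beta$. For every entropy $f$ there is a $\gamma>0$ such that $Df_\rho(H)=\gamma\operatorname{Tr}(EH)$ for all traceless Hermitian $H$.*

*Proof.* The gradient of $f$ at $\rho$ commutes with every unitary that commutes with $E$, so it is a combination of $E$ and $I$. This gives the formula with some real $\gamma$. For $H=\bot-\rho$ we have $\operatorname{Tr}(EH)>0$ and, by concavity, $Df_\rho(H)\ge f(\bot)-f(\rho)>0$. ∎

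### 1.3 Proving continuity

**Lemma 1.5.** *Let $\sqsubseteq$ be a closed preorder on $DO(\mathcal A)$ that is contained in both $\sqsubseteq^+$ and $\sqsubseteq_M$. Suppose that every $\pi$ is the limit of an increasing sequence $(\pi_k)$ with the following property:*

$(*)$ *for every $k$ and every $\tau\sqsupseteq\pi$, all $\sigma\sqsubseteq\tau$ sufficiently close to $\tau$ satisfy $\pi_k\sqsubseteq\sigma$.*

*Then $\sqsubseteq$ is a domain in which pure states are maximal, and every entropy is a measurement.*

*Proof.* Let $\rho\sqsubseteq\pi$ with $\rho\ne\pi$. Taking traces in the definition of $\sqsubseteq^+$ gives $\rho^+<\pi^+$. So $\sqsubseteq$ is antisymmetric and pure states are maximal. Also, $\rho$ is a mixture of unitary conjugates of $\pi$ that are not all equal, so $f(\rho)>f(\pi)$ for every entropy $f$.

Regard a directed set as a net. By closedness, each of its cluster points is an upper bound and lies below every upper bound. By compactness the net therefore converges to its supremum. So the order is directed complete and $f$ is a measurement.

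Property $(*)$ now gives $\pi_k\ll\pi$. Since $\bigvee\pi_k=\pi$, every element of $\mathrm{Approx}(\pi)$ is below some $\pi_k$. Hence $\mathrm{Approx}(\pi)$ is directed with supremum $\pi$. ∎

Such an $f$ is also a measurement in Martin's stronger sense [4, Section 2.3]: every Scott open neighbourhood of $\pi$ contains all $\sigma\sqsubseteq\pi$ with $f(\sigma)$ close enough to $f(\pi)$. Indeed, the neighbourhood contains some $\pi_k$. These $\sigma$ are close to $\pi$ by compactness and strictness, so $(*)$ applies with $\tau=\pi$.

**Example 1.6.** The intersection of $\sqsubseteq^+$ and $\sqsubseteq_M$ satisfies (I1), (I3) and the hypotheses of Lemma 1.5. For $\pi=\bot$ take a constant sequence. Otherwise take $\pi_k\propto\pi+I/k$, and let $\tau\sqsupseteq\pi$.

Put $\Gamma(\rho)=I-\rho/\rho^+$, so that $\Gamma(\pi_k)=\theta\,\Gamma(\pi)$ with $\theta<1$. For $\sigma\sqsubseteq\tau$ we have $0\le\Gamma(\sigma)\le\Gamma(\tau)$, so $\Gamma(\sigma)$ vanishes on the kernel of $\Gamma(\tau)$. For $\sigma$ near $\tau$ this gives $\Gamma(\sigma)\ge\theta\,\Gamma(\tau)\ge\Gamma(\pi_k)$, that is, $\pi_k\sqsubseteq^+\sigma$. The $n-1$ inequalities expressing $\pi_k\sqsubseteq_M\tau$ are strict, so they persist near $\tau$.

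## 2 Ordering Distributions

### 2.1 The hazard order

Think of a distribution as a belief about which of $n$ boxes holds a prize. The order $\sqsubseteq^+$ asks that no box gains on the favourite. We will ask for more: a box that is worse than the average of a group containing the favourite must not gain on that group.

For $x\in\Delta^n$ let $T(x)$ be the set of indices where $x$ is largest, and put $x(S)=\sum_{k\in S}x_k$. For $S$ meeting $T(x)$ and $i\notin S$, define
$$r_{S,i}(x)=\min\Big\{1,\ \frac{|S|\,x_i}{x(S)}\Big\}.$$

**Definition 2.1.** The *hazard order* is given by $x\sqsubseteq_Hy$ iff there is a $j\in T(x)\cap T(y)$ such that $r_{S,i}(y)\le r_{S,i}(x)$ for all $S\ni j$ and $i\notin S$.

The name refers to the reversed hazard rate order of statistics [9], which uses such ratios for the initial segments of a fixed ordering of the outcomes.

**Theorem 2.2.** *For every $n$, the hazard order is a closed information order on $\Delta^n$. It is a domain, and every entropy is a measurement.*

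*Proof.* Reflexivity, closedness and permutation invariance are immediate.

*Transitivity.* Let $x\sqsubseteq_Hy$ with witness $j$. Taking $S=\{j\}$ gives $x\sqsubseteq^+y$, and so $T(y)\subseteq T(x)$. A transposition of two indices in $T(y)$ therefore fixes both $x$ and $y$, so every element of $T(y)$ is a witness. If also $y\sqsubseteq_Hz$, then any $j\in T(z)$ witnesses both comparisons, and $x\sqsubseteq_Hz$.

*Mixing.* The coordinate $j$ stays largest along the segment from $x$ to $y$. A quotient of affine functions with positive denominator is monotone on a segment, and so is its truncation $r_{S,i}$. Since $r_{S,i}(y)\le r_{S,i}(x)$, it is nonincreasing.

*Property (I3).* Let $x$ be uniform on $R$, let $y$ be supported in $R$, and take $j\in T(y)$. If $i\in R$, then $r_{S,i}(x)=1$. If $i\notin R$, then $r_{S,i}(y)=0$.

*Majorization.* Let $x\sqsubseteq_Hy$. Relabel so that $j=1$ and $x_1\ge\dots\ge x_n$, and put $m=|T(x)|$. Let $S=\{1,\dots,k\}$ with $m\le k<n$. For $i>k$ we have $r_{S,i}(x)<1$, so
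$$y_i/y(S)\le x_i/x(S).$$
Summing over $i>k$ gives $y(S)\ge x(S)$, which trivially holds for $k=n$ as well. For $k<m$, the $k$ largest coordinates of $y$ add up to at least $\frac km(y_1+\dots+y_m)\ge kx_1$. Hence $x\sqsubseteq_My$.

*Property $(*)$.* Let $y^{(k)}\propto y+\frac1k(1,\dots,1)$. This sequence increases by mixing, converges to $y$, and has $T(y^{(k)})=T(y)$. For each pair $(S,i)$, either $r_{S,i}(y^{(k)})=1$ or $r_{S,i}(y^{(k)})>r_{S,i}(y)$.

Let $y\sqsubseteq_Hz$ and $j\in T(z)$. Every $x\sqsubseteq_Hz$ has $j\in T(x)$. There are finitely many pairs $(S,i)$ with $j\in S$, so for $x$ close to $z$ they all satisfy $r_{S,i}(x)\le r_{S,i}(y^{(k)})$. Lemma 1.5 completes the proof. ∎

### 2.2 Least restrictive orders

Recall the Bayesian order: $x\sqsubseteq_By$ if, after a common permutation, both are nonincreasing and $x_ky_{k+1}\le y_kx_{k+1}$ for all $k$. It is an information order with Shannon entropy as a measurement [1, 3].

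**Theorem 2.3.** *Let $n\ge3$. Shannon entropy is not monotone for any information order on $\Delta^n$ that contains both $\sqsubseteq_H$ and $\sqsubseteq_B$. So among the information orders having it as a measurement, none contains all the others.*

*Proof.* Pad the following distributions with zeroes. The definitions give
$$x=\tfrac15(2,2,1)\ \sqsubseteq_H\ \tfrac1{10}(7,1,2)\ \sqsubseteq_B\ \tfrac19(7,0,2)=z .$$
In a common extension, $x$ is below the whole segment from $x$ to $z$. The derivative of Shannon entropy along that segment at $x$ is $(\frac29-\frac15)\log2>0$. ∎

### 2.3 Composing systems

We left tensor products out of Definition 1.1 because they conflict with entropy even without continuity.

**Theorem 2.4.** *Take information orders on $\Delta^2,\Delta^3,\Delta^6$, or on $DO(2),DO(3),DO(6)$. Suppose that $x\sqsubseteq x'$ in dimension $2$ and $z\sqsubseteq z'$ in dimension $3$ imply $x\otimes z\sqsubseteq x'\otimes z'$. Then no entropy is monotone in dimension $6$.*

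*Proof.* We only use diagonal states, written as unnormalised arrays. By Lemma 1.3 we have $(1,1,1)\sqsubseteq(4,2,1)$ and $(2,1)\sqsubseteq(1,0)$. Therefore
$$x=\begin{pmatrix}2&2&2\\1&1&1\end{pmatrix}\sqsubseteq\begin{pmatrix}8&4&2\\4&2&1\end{pmatrix}\sqsubseteq\begin{pmatrix}4&2&1\\0&0&0\end{pmatrix}.$$
Apply to the second comparison the permutation that swaps the two entries $4$ and the two entries $2$ of the middle array. This gives
$$x\sqsubseteq y=\begin{pmatrix}4&0&0\\2&1&0\end{pmatrix}.$$
The second row has probability $1/3$ in $x$ and $3/7$ in $y$. By Lemma 1.4, every entropy initially increases along the segment from $x$ to $y$, and by mixing this segment lies above $x$. ∎

## 3 Ordering Density Operators

### 3.1 The cone order

Let $n\ge2$ and let $p$ be a rank one projection. Write a Hermitian $B$ commuting with $p$ as $\beta p\oplus B'$, with $B'$ acting on $\ker p$. Let $b$ be the least eigenvalue of $B'$ and put $q=\operatorname{Tr}B'-(n-1)b$. Define
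$$K_p=\Big\{B\ ;\ b\ge0,\ \ \beta\le b-q-\frac{q^2}{\operatorname{Tr}B'}\Big\},$$
where the fraction is $0$ if $B'=0$.

The function $b$ is concave, and $q$ is convex with $0\le q\le\operatorname{Tr}B'$ when $b\ge0$. So the fraction is convex and continuous there, and $K_p$ is a closed convex cone. It contains $I$ and $-p$.

For $B\in K_p$ and $\varepsilon>0$ we have the following, with interiors taken among the Hermitian operators commuting with $p$.

- **(K1)** $B+\varepsilon(I-p)$ is interior to $K_p$.
- **(K2)** $B+\varepsilon I$ is interior to $K_p$, unless $B$ is a multiple of $I$.

Both operations add $\varepsilon$ to $b$, fix $q$ and increase $\operatorname{Tr}B'$. This proves (K1). For (K2), the fraction strictly decreases if $q>0$, and if $q=0$ then $\beta<b$ already. The fraction is in the definition only to secure (K2).

Call $p$ a *top projection* of $\rho$ if $\rho p=\rho^+p$.

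**Definition 3.1.** The *cone order* is given by $\rho\sqsubseteq_K\pi$ iff $\rho-t\pi\in K_p$ for some $t\ge0$ and some common top projection $p$ of $\rho$ and $\pi$.

For fixed $p$, this orders two points by asking whether their projective line, continued past one of them, meets a fixed convex set. The same device underlies timelike Funk geometry [10].

### 3.2 Domains

**Theorem 3.2.** *For every $\mathcal A$ with $n\ge2$, the cone order on $DO(\mathcal A)$ is closed, is a domain, and has every entropy as a measurement. It satisfies (I1), (I2) and (I4). It satisfies (I3) for the pairs in which $P=I$ or $Q$ has rank one. In particular it is an information order when $n\le3$.*

*Proof.* Reflexivity and unitary invariance are clear. Taking $t=0$ shows that $\bot$ is least. Taking $t$ large shows that each state is below each of its top projections. This gives the stated cases of (I3), and for $n\le3$ there are no others with $P\ne Q$.

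Now let $\rho=t\pi+B$ with $B\in K_p$ as in the definition. Put $N=B'-b(I-p)$ and $\gamma=b-q-\beta$. Then
$$\rho=t\pi+bI+N-(q+\gamma)p,\qquad N\ge0,\quad Np=0,\quad\operatorname{Tr}N=q,\quad\gamma\ge0. \tag{1}$$

*Containment in $\sqsubseteq^+$.* By (1), $\rho^+\le t\pi^++b$. On $\ker p$ we therefore have
$$\frac{\rho}{\rho^+}\ge\frac{t\pi+bI}{t\pi^++b}\ge\frac{\pi}{\pi^+},$$
and on the range of $p$ both sides equal $1$.

*Containment in $\sqsubseteq_M$.* The operators
$$\rho'=\frac{\rho+\gamma p}{1+\gamma},\qquad\pi'=\frac{t\pi+bI}{1+\gamma}$$
are states with top projection $p$. They satisfy $\rho\sqsubseteq_M\rho'$ and $\pi'\sqsubseteq_M\pi$. Since $\rho'\ge\pi'$ on $\ker p$, each of the $n-1$ smallest eigenvalues of $\rho'$ is at least the corresponding eigenvalue of $\pi'$. So $\rho'\sqsubseteq_M\pi'$.

*Transitivity.* Suppose that $\pi^+$ is a degenerate eigenvalue, and let $u\in\ker p$ be a unit eigenvector for it. Then (1) gives
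$$0\ge u^\dagger\rho u-\rho^+=u^\dagger Nu+q+\gamma,$$
so $\rho=t\pi+bI$. The states below such a $\pi$ are thus exactly those on the segment from $\bot$ to $\pi$.

It follows that, whether or not $\pi^+$ is degenerate, every top projection of $\pi$ witnesses $\rho\sqsubseteq_K\pi$. If also $\pi\sqsubseteq_K\tau$, a top projection $p$ of $\tau$ witnesses both comparisons. Then $\rho\sqsubseteq_K\tau$, because $K_p$ is a convex cone.

*Mixing.* For $s>0$, the operator $Z=\rho+s\pi$ has top projection $p$, and
$$Z=(t+s)\pi+B,\qquad\rho=\frac t{t+s}Z+\frac s{t+s}B .$$
So $\rho\sqsubseteq_KZ\sqsubseteq_K\pi$.

*Closedness.* Let $\rho_k\sqsubseteq_K\pi_k$ with witnesses $t_k,p_k$, and let $\rho_k\to\rho$ and $\pi_k\to\pi$. We may assume $p_k\to p$, which is then a common top projection. If $(t_k)$ has a bounded subsequence, we pass to the limit in the defining inequalities. Otherwise $t_k\to\infty$. Since $t_k\pi_k\le\rho_k$ on $\ker p_k$, we then have $\pi=p$, which is above $\rho$.

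*Property $(*)$.* For $\pi=\bot$ use a constant sequence. Otherwise take small numbers $\varepsilon_k\downarrow0$. Let $\pi\sqsubseteq_K\tau$, and write $\pi=t\tau+B$ with $B\in K_p$. Every $\sigma\sqsubseteq_K\tau$ has $p$ as a top projection.

If $\pi^+$ is simple, then $p$ is determined by $\pi$ and lies in $\mathcal A$. Put $\pi_k\propto\pi+\varepsilon_k(I-p)$. These states have top projection $p$, and they increase because $I-p\in K_p$. By (K1),
$$\pi+\varepsilon_k(I-p)-t\sigma=B+\varepsilon_k(I-p)+t(\tau-\sigma)\in K_p$$
for all $\sigma\sqsubseteq_K\tau$ close to $\tau$.

If $\pi^+$ is degenerate, put $\pi_k\propto\pi+\varepsilon_kI$. When $B$ is not a multiple of $I$, the same argument works with (K2). When it is, $\tau^+$ is degenerate as well. The states below $\tau$ then form the segment from $\bot$ to $\tau$, ordered linearly. The state $\pi_k$ lies on it and differs from $\tau$, so $(*)$ holds again.

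Lemma 1.5 completes the proof. ∎

## 4 Mixing and Discs

It is argued informally in [1, Section 2.5.1] that mixing forces uppersets and downsets to have straight boundaries. For complete preorders, results of that kind are known in decision theory, where mixing is called betweenness [11]. We need a rigidity statement for partial orders. It says roughly that a direction which is increasing all around a circle is also increasing at the centre.

### 4.1 Increasing directions

Let $\Omega$ be an open convex subset of a finite dimensional real vector space. Let $\prec$ be a transitive relation on $\Omega$ with an open graph. Assume that it allows mixing in the form
$$x\prec y\ \Longrightarrow\ x+s(y-x)\prec x+t(y-x)\qquad(0\le s<t\le1).$$
Define
$$C(x)=\{w\ ;\ x\prec x+hw\text{ for some }h>0\}.$$

**Lemma 4.1.**

1. *The set $\{(x,w)\,;\,w\in C(x)\}$ is open.*
2. *$C(x)$ is closed under addition and positive scaling.*
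3. *$x\prec y$ iff $y-x\in C(z)$ for every $z$ on the closed segment from $x$ to $y$.*

*Proof.* Part 1 and the scaling property are immediate. Let $w,w'\in C(x)$. By openness, there is one $h_0>0$ with $x'\prec x'+h_0w'$ for all $x'$ near $x$. Mixing then gives $x\prec x+hw\prec x+hw+hw'$ for small $h>0$. This proves part 2.

If $x\prec y$, openness lets us prolong the segment past $y$, and mixing gives the condition in part 3. Conversely, assume that condition. By openness and mixing, each point of the segment has a neighbourhood on the line in which every point is $\prec$ every later point. Compactness and transitivity give $x\prec y$. ∎

### 4.2 A maximum principle

Fix a point $o$ and vectors $u_1,u_2,d,e$. For $b\in\mathbb R^2$ write $b\cdot u=b_1u_1+b_2u_2$.

**Theorem 4.2.** *Suppose that the disc $\{o+b\cdot u\,;\,|b|\le1\}$ lies in $\Omega$. Suppose also that $e\in C(x)$ at every point $x$ of the disc, and that $d\in C(x)$ at every point with $|b|=1$. Then $d+\lambda e\in C(o)$ for every $\lambda>0$.*

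We will maximise a test function over the short segments that fail to increase, as one does for viscosity solutions [12]. Transitivity gives a first order condition at the maximum, and convexity of $C(x)$ gives a second order condition. The test function is chosen so that the two are incompatible.

*Proof.* Suppose that $d+\lambda e\notin C(o)$.

**Step 1: constants.** By compactness and Lemma 4.1, there are $0<\delta\le1$ and $K>\lambda$ with the following property. Every point
$$x=o+sd+ce+b\cdot u,\qquad 0\le s\le\delta,\quad|c|\le2\delta,\quad|b|\le1+\delta,$$
lies in $\Omega$, and for $|w|\le\delta$ we have
$$d+ve+w\cdot u\in C(x)\qquad\text{if } v=K,\text{ or if } v\ge0\text{ and }|b|\ge1-\delta. \tag{2}$$
In the first case the direction is a positive multiple of a vector close to $e$. In the second it is a vector close to $d$ plus a nonnegative multiple of $e$.

A tuple $\ell=(c,b,v,w)\in\mathbb R\times\mathbb R^2\times\mathbb R\times\mathbb R^2$ describes the line
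$$\ell(s)=o+sd+(c+sv)e+(b+sw)\cdot u,$$
with direction $\dot\ell=d+ve+w\cdot u$. Let $\mathcal B$ be the compact set of tuples with
$$|c|\le\delta,\qquad|b|\le1,\qquad0\le v\le K,\qquad|w|\le\delta .$$
Define
$$R(\ell)=c^2+(w_1+b_2w_2)^2+w_2^4,$$
$$\Psi(\ell)=v+\varepsilon\big(b_1+\tfrac12b_2^2\big)+\eta w_2^2-MR(\ell).$$
Here $\varepsilon=\lambda/4$, and positive constants $M,\eta,L$ are chosen in that order as follows.

- $MR>K$ at every point of $\mathcal B$ with $|c|=\delta$ or $|w|=\delta$. This is possible because $R$ vanishes only when $c=0$ and $w=0$.
- $\eta\le\varepsilon$ and $8\eta M^2\delta^2<\varepsilon$.
- $L\le\delta$, $LK\le\delta$ and $2M\delta L<\eta$.

On $\mathcal B$ we have $b_1+\frac12b_2^2\le1$ and $w_2^2\le1$, so
$$\Psi\le v+\lambda/2-MR. \tag{3}$$

**Step 2: an extremal line.** Call $\ell\in\mathcal B$ *good* if $\ell(0)\prec\ell(L)$, and *bad* otherwise. By Lemma 4.1, $\ell$ is good iff $\dot\ell\in C(\ell(s))$ for all $s\in[0,L]$. The bad lines form a compact set. It contains $(0,0,\lambda,0)$, where $\Psi=\lambda$. Let $\ell=(c,b,v,w)$ maximise $\Psi$ among the bad lines.

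Lines with $v=K$ or $|b|=1$ are good, by (2) and the choice of $L$. Lines with $v=0$, $|c|=\delta$ or $|w|=\delta$ have $\Psi\le\lambda/2$, by (3). So $\ell$ is interior to $\mathcal B$, and every nearby line with a larger value of $\Psi$ is good.

**Step 3: the first order condition.** Write $y=(c,b)$ and $z=(v,w)$. We claim that the gradients $\nabla_y\Psi$ and $\nabla_z\Psi$ are linearly dependent at $\ell$. If not, there is an $a\in\mathbb R^3$ with
$$\nabla_z\Psi\cdot a>0,\qquad(L\nabla_y\Psi-\nabla_z\Psi)\cdot a>0 .$$
For small $t>0$, the lines $\ell'=(y,z+ta)$ and $\ell''=(y+tLa,z-ta)$ then have a larger value of $\Psi$, so they are good. They meet at $s=L/2$, which gives
$$\ell(0)=\ell'(0)\prec\ell'(L/2)=\ell''(L/2)\prec\ell''(L)=\ell(L).$$
This contradicts the badness of $\ell$.

Since $\partial_v\Psi=1$, we obtain $\nabla_y\Psi=k\nabla_z\Psi$ with $k=\partial_c\Psi=-2Mc$. Put $W=w_1+b_2w_2$. The other two components of this equation are
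$$\varepsilon=-2kMW,\qquad\varepsilon b_2-2MWw_2=k\,(-2MWb_2+2\eta w_2-4Mw_2^3).$$
Multiplying the second by $k$ and substituting the first gives
$$w_2\,(\varepsilon-2\eta k^2+4Mk^2w_2^2)=0 .$$
The bracket is positive because $2\eta k^2\le8\eta M^2\delta^2<\varepsilon$. Hence $w_2=0$.

**Step 4: the second order condition.** Since $\ell$ is bad, there is an $s\in[0,L]$ with $\dot\ell\notin C(\ell(s))$. Put $\xi=(-b_2,1)$ and consider the lines
$$\ell_t=(c,\ b-st\xi,\ v,\ w+t\xi).$$
They all satisfy $\ell_t(s)=\ell(s)$. In passing from $\ell$ to $\ell_t$, the quantity $b_1+\frac12b_2^2$ increases by $\frac12s^2t^2$, the quantity $W$ becomes $w_1-st^2$, and $w_2$ becomes $t$. Therefore
$$\Psi(\ell_t)-\Psi(\ell)=\big(\eta+\tfrac12\varepsilon s^2+2Msw_1\big)t^2-M(1+s^2)t^4 .$$
The coefficient of $t^2$ is at least $\eta-2M\delta L>0$. So $\ell_t$ and $\ell_{-t}$ are both good for small $t>0$, and their directions lie in $C(\ell(s))$. The average of these directions is $\dot\ell$, which contradicts Lemma 4.1. ∎

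## 5 Four or More Levels

**Theorem 5.1.** *Let $\mathcal A$ be noncommutative and $n\ge4$. If a partial order on $DO(\mathcal A)$ satisfies (I1)–(I3) and is continuous, then no entropy is monotone for it.*

Throughout this section we assume, for a contradiction, that $\sqsubseteq$ is such an order and that $f$ is a monotone entropy. We have not assumed any relation between $\sqsubseteq$ and the Euclidean topology, so we must first produce an open relation to which Theorem 4.2 applies.

### 5.1 Approximations

Call a positive element of $\mathcal A$ *generic* if it has $n$ distinct nonzero eigenvalues. It then has a unique flag, and all its coefficients are positive.

**Lemma 5.2.** *Every generic state $\pi$ is a limit of states $\sigma\ll\pi$ that commute with $\pi$.*

*Proof.* Work in an eigenbasis of $\pi$. The diagonal matrices with entries $\pm1$ lie in $\mathcal A$ and fix $\pi$ under conjugation, so they preserve $J_0=\mathrm{Approx}(\pi)$. List the real and imaginary parts of the off-diagonal entries as linear functionals $\phi_1,\dots,\phi_m$. Let $J_i$ be the subset of $J_0$ on which $\phi_1,\dots,\phi_i$ vanish. The sign matrices preserve each $J_i$.

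We show by induction that $J_i$ is cofinal in $J_0$. Suppose that $J_{i-1}$ is cofinal, and hence directed, and let $\sigma\in J_{i-1}$. Choose a sign matrix $U$ that reverses $\phi_i$, and a $\tau\in J_{i-1}$ above both $\sigma$ and $U\sigma U$. Then $\sigma$ is below both $\tau$ and $U\tau U$, where $\phi_i$ takes opposite values. So $\phi_i$ vanishes somewhere on one of the two segments joining $\sigma$ to these states. By mixing, that point is above $\sigma$ and lies in $J_i$.

The diagonal approximations $J=J_m$ therefore form a directed set with supremum $\pi$. Let $\kappa$ be a cluster point of the net $J$. It remains to show that $\kappa=\pi$, so suppose not.

We have $f(\kappa)\ge f(\pi)$. For small $t>0$, the state $\pi_t=(1-t)\pi+t\kappa$ has positive coefficients $a_k$ in the flag of $\pi$, and $f(\pi_t)>f(\pi)$ by strict concavity. Perturb it to a state $\pi'$ with coefficients $a'_k>0$ in the same flag, such that $a_k'/a_k$ is strictly decreasing and still $f(\pi')>f(\pi)$. For all $\sigma\in J$ near $\kappa$, mixing and Lemma 1.3 give
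$$\sigma\sqsubseteq(1-t)\pi+t\sigma\sqsubseteq\pi'.$$
These $\sigma$ are cofinal in $J$, so $\pi\sqsubseteq\pi'$. This contradicts the monotonicity of $f$. ∎

### 5.2 An open relation

Choose a rank two projection $E$ inside one block of $\mathcal A$, and a rank one projection $p\in\mathcal A$ orthogonal to $E$. The projection $G=I-p-E$ has rank $n-3>0$.

Let $V$ be the space of Hermitian elements of $\mathcal A$ that commute with $p$. Let $\Omega\subseteq V$ consist of the positive definite elements whose eigenvalue on the range of $p$ exceeds all their eigenvalues on $\ker p$. This set is open and convex. By Lemma 1.3 and mixing,
$$X\sqsubseteq X+tp\sqsubseteq p\qquad(X\in\Omega,\ t\ge0).$$

Let $\prec$ be the interior of the relation $\sqsubseteq$ in $\Omega\times\Omega$. It is open and transitive, and in fact $X\prec Y\sqsubseteq Y'\prec Z$ implies $X\prec Z$. For $0\le s<t\le1$, the map
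$$(X,Y)\mapsto\big(X+s(Y-X),\ X+t(Y-X)\big)$$
is a linear automorphism of $V\times V$ that sends pairs $X\sqsubseteq Y$ in $\Omega$ to such pairs. So $\prec$ allows mixing in the sense of Section 4.

**Lemma 5.3.** *$X\prec X+tp$ for all $X\in\Omega$ and $t>0$.*

*Proof.* First let $X\in\Omega$ be generic. Choose a generic state $\pi$ with the same flag, such that the ratios of its coefficients to those of $X$ are strictly decreasing. Lemmas 5.2 and 1.3 give a $\sigma$ with $X\sqsubseteq\sigma\ll\pi\sqsubseteq p$. Hence $X\ll p$.

Next let $Y\in\Omega$. The states $y_\lambda\propto Y+\lambda p$ form a chain below $p$ that converges to $p$. If $\tau$ is any upper bound, mixing gives $f(\frac12y_\lambda+\frac12\tau)\le f(y_\lambda)$. In the limit $f(\frac12p+\frac12\tau)=0$, so $\tau=p$ by strict concavity. The chain thus has supremum $p$. Combining the two observations,
$$X\sqsubseteq Y+\lambda p\quad\text{for generic }X\in\Omega,\text{ any }Y\in\Omega,\text{ and all large }\lambda. \tag{4}$$

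Now let $X\in\Omega$ be arbitrary. Generic elements are dense in $\Omega$, so there are generic $Y_1,\dots,Y_m\in\Omega$ whose convex hull $H$ is a neighbourhood of $X$ in $V$. Adding a positive multiple of $p$ keeps them generic. Repeated use of (4) gives $\lambda_i,\mu_i\ge0$ with
$$Y_1+\lambda_1p\sqsubseteq\dots\sqsubseteq Y_m+\lambda_mp\sqsubseteq Y_1+\mu_1p\sqsubseteq\dots\sqsubseteq Y_m+\mu_mp .$$
Take convex combinations $X'=\sum\alpha_iY_i$ and $X''=\sum\beta_iY_i$, and let $\mu\ge\max_i\mu_i$. Lemma 1.3, applied to each half of the chain, gives
$$X'\sqsubseteq X'+\Big(\sum\alpha_i\lambda_i\Big)p\sqsubseteq Y_m+\lambda_mp\sqsubseteq X''+\Big(\sum\beta_i\mu_i\Big)p\sqsubseteq X''+\mu p .$$
This holds for all $X',X''\in H$, so $X\prec X+\mu p$ for all large $\mu$. Mixing gives the claim for every $t>0$. ∎

### 5.3 Last steps

*Proof of Theorem 5.1.* Let $\sigma_x,\sigma_z$ be Pauli matrices on the range of $E$. Because $E$ lies in a single block, $\mathcal A$ contains the circle of rank one projections
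$$Q_\varphi=\tfrac12(E+\cos\varphi\,\sigma_z+\sin\varphi\,\sigma_x).$$
Fix $0<\theta<1$, and for $0\le g\le1$ put
$$X_\varphi(g)=p+(1-\theta)Q_\varphi+g(\theta E+G).$$
With $P=p+Q_\varphi+G$, property (I3) and mixing give
$$X_\varphi(1)=\theta I+(1-\theta)P\ \sqsubseteq\ P\ \sqsubseteq\ p+Q_\varphi\ \sqsubseteq\ X_\varphi(0).$$
Hence $X_\varphi(g)\sqsubseteq X_\varphi(g')$ whenever $g\ge g'$. The direction of this motion does not depend on $\varphi$.

Fix $0<g<1$ and $\lambda>0$, and put $d=\lambda p-\theta E-G$. Each point $X=X_\varphi(g)$ lies in $\Omega$. For small $h>0$, Lemma 5.3 gives
$$X-hd\ \prec\ X_\varphi(g+h)\ \sqsubseteq\ X_\varphi(g-h)\ \prec\ X+hd .$$
So $d\in C(X_\varphi(g))$ for every $\varphi$. These points form a circle with centre
$$o=p+\tfrac12(1-\theta)E+g(\theta E+G).$$
The disc it bounds lies in $\Omega$ by convexity, and $p\in C(X)$ everywhere by Lemma 5.3. Theorem 4.2 with $e=p$ gives $d+\lambda p\in C(o)$.

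Put $F(X)=f(X/\operatorname{Tr}X)$. Since $f$ is monotone, we conclude that
$$DF_o(2\lambda p-\theta E-G)\le0 .$$
Let $\lambda\to0$, $\theta\to0$ and $g\to1$. Then $o\to I-\frac12E$, which is invertible, so
$$DF_{I-E/2}(-G)\le0. \tag{5}$$
On the other hand, the normalisation of $I-\frac12E-tG$ gives $E$ the probability
$$\frac1{n-1-(n-3)t}.$$
Its derivative at $t=0$ is $(n-3)/(n-1)^2$, which is positive because $n\ge4$. Lemma 1.4 then gives $DF_{I-E/2}(-G)>0$, contradicting (5). ∎

Together with Theorems 2.2 and 3.2, this proves the Main Theorem.

## Conclusion

A domain of states with mixing, the subspace lattice and entropy as a measurement exists for every finite classical system, and for qubits and qutrits. From four quantum levels on, no unitarily invariant order has all of these properties. Any three of the four can be kept, as the following unitarily invariant orders on $DO(n)$, $n\ge4$, show. In each row, the missing property must fail by Theorem 5.1.

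| Order | Mixing (I2) | Subspaces (I3) | Domain | Von Neumann entropy is a measurement |
|---|---|---|---|---|
| $\sqsubseteq^+\cap\sqsubseteq_M$ (Example 1.6) | no | yes | yes | yes |
| Cone order (Theorem 3.2) | yes | no | yes | yes |
| Spectral order [3] | yes | yes | no | yes |
| Maximum eigenvalue order [1] | yes | yes | yes | no |

Some questions remain open.

- The proof of Theorem 5.1 uses invariance of the order only in Lemma 5.2. Does the theorem hold without (I1)?
- Which continuous functions are monotone for some information order on $DO(n)$ that is a domain? The min-entropy is one, and it is not differentiable at the state used in (5).
- Can the maximal information orders on $\Delta^n$ with monotone Shannon entropy be classified?

## Bibliography

[1] J. van de Wetering, *Ordering Information on Distributions*, Master thesis, 2016. arXiv:1701.06924.

[2] J. van de Wetering, *Ordering states and channels based on positive Bayesian evidence*, 2017. arXiv:1702.01634.

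[3] B. Coecke and K. Martin, *A partial order on classical and quantum states*, Oxford Research Report PRG-RR-02-07, 2002. Also in *New Structures for Physics*, Springer, 2011, 593–683.

[4] B. Coecke and K. Martin, *Partiality in physics*, 2003. arXiv:quant-ph/0312044.

[5] K. Martin, *A continuous domain of classical states*, Oxford Research Report RR-04-06, 2004.

[6] Bandyopadhyay, MSc thesis, Louisiana State University, 2011, etd-07072011-231500.

[7] G. Gierz, K. H. Hofmann, K. Keimel, J. D. Lawson, M. Mislove and D. S. Scott, *Continuous Lattices and Domains*, Cambridge University Press, 2003.

[8] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[9] M. Shaked and J. G. Shanthikumar, *Stochastic Orders*, Springer, 2007.

[10] A. Papadopoulos and S. Yamada, *Timelike Hilbert and Funk geometries*, Differential Geometry and its Applications 67, 2019.

[11] E. Dekel, *An axiomatic characterization of preferences under uncertainty: weakening the independence axiom*, Journal of Economic Theory 40, 1986, 304–318.

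[12] M. G. Crandall, H. Ishii and P.-L. Lions, *User's guide to viscosity solutions of second order partial differential equations*, Bulletin of the American Mathematical Society 27, 1992, 1–67.
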